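\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\epsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Weak Relays Might as Well Be Linear:\\
Limiting Capacity and Minimum Energy-Per-Bit of Acyclic Gaussian Networks with Split Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
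\maketitle

\begin{abstract}
Linear relaying is usually studied as a restriction imposed to keep complexity low. This work shows that it costs asymptotically nothing when the relaying is shared among many nodes that each hear very little. We take any fixed acyclic Gaussian relay network with one source and one destination, and split each relay into $N$ separate nodes that each receive a $1/N$ share of its signal power. As $N\to\infty$, the capacity and the minimum energy-per-bit over all codes converge to values achieved by causal linear relaying, at all powers. When energy is charged to the combined signal of each cluster, the limits are exactly the linear relaying capacity and the linear minimum energy-per-bit of the original network. For two-hop networks with a direct link and arbitrary gains, we also prove that linear relaying nearly attains the minimum energy-per-bit whenever no single relay can learn much of the message, uniformly in the number of relays. The analysis rests on a central limit estimate for mutual information that does not depend on the blocklength.
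\end{abstract}

\section{Introduction}
A device that must spend very little energy on each bit can often do better with the help of relays. How much better is not known in general, even for one relay and Gaussian noise \cite{CoverElGamal,EMZ}. For this reason, and because low-power devices compute little, much attention has gone to relays that only send linear combinations of what they have received. El Gamal, Mohseni and Zahedi \cite{EMZ} expressed the best performance of such relays as an optimization over matrices. Kosut, Effros and Langberg \cite{KEL} found that long rank-1 linear schemes, described by a differential equation, use less energy per bit than the known two-dimensional ones.

These are results about a restricted family of codes, and with one relay the restriction can be costly. However, the devices that motivate it are cheap and are meant to be deployed in large numbers. Suppose that the work of one relay is shared by many nodes, none of which hears the source well. Such nodes can decode almost nothing. They can still quantize, hash or use lattices, over blocks much longer than the number of nodes. We ask whether any of this helps.

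The main result of this work is that in the limit it does not. If every relay of a fixed acyclic network is split into $N$ equal nodes, the capacity and the minimum energy-per-bit converge to those of linear relaying as $N\to\infty$. The network may have any depth and any direct links, and the powers are arbitrary. In particular, the quantity $\calE^*_{\LR}$ that is bounded in \cite{EMZ,KEL} is a limit of minimum energies-per-bit over \emph{all} codes, when energy is charged to the relays' combined signal. A second result treats energy-per-bit in two-hop networks without any symmetry or limit. The models are described in Section~\ref{sec:problem} and the results are stated in Section~\ref{sec:main}. They are derived from a sequence of lemmas in Sections~\ref{sec:cluster}--\ref{sec:twohop}.

\section{Problem Description}\label{sec:problem}

\emph{Notation:} Information and rates are in nats, and $\log$ has base 2. Vectors carry the Euclidean norm $\|\cdot\|$. The Frobenius, operator and nuclear norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$. For a random vector $V$, let $\|V\|_2=(\bbE\|V\|^2)^{1/2}$, $\Var V=\tr\Cov V$ and $\mmse(V|\Omega)=\bbE\Var(V|\Omega)$. A vector is \emph{standard} if its law is $\mathcal N(0,I)$. It is \emph{fresh} if it is also independent of the other variables under discussion.

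An acyclic network has a source $0$, relays $1,\ldots,m$ and a destination $m+1$. Over a block of length $n$, node $v\ge1$ receives
\be\label{network}
Y_v=S_v+Z_v,\qquad S_v=\sum_{w<v}g_{vw}X_w,
\ee
where $X_w$ is the vector sent by node $w$, the gains $g_{vw}$ are real, and the $Z_v$ are independent and standard. We assume that some path of nonzero gains joins the source to the destination. We write $X=X_0$ and $Y=Y_{m+1}$.

A code maps a uniform message with $M\ge2$ values to $X$, and decodes it from $Y$. Each relay applies an arbitrary \emph{strictly causal} map: its $i$th output depends only on its first $i-1$ inputs. The energy of node $v$ is $E_v=\bbE\|X_v\|^2$, and all transmitted vectors have finite second moments. The capacity at powers $P=(P_0,\ldots,P_m)$ is the supremum of the rates achievable with vanishing error probability and $E_v\le nP_v$. The minimum energy-per-bit $\calE^*$ is the infimum of $\limsup\sum_vE_v/\log M$ over sequences of codes with vanishing error probability.

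A \emph{linear scheme} of length $n$ consists of a covariance matrix $\Sigma$ and strictly lower triangular matrices $D_1,\ldots,D_m$, all $n\times n$. Take $X\sim\mathcal N(0,\Sigma)$ and $X_v=D_vY_v$, and let $\calI=I(X;Y)$. For $\chi\in\{0,1\}$, define the costs
\be
c_0^\chi=\tr\Sigma,\qquad c_v^\chi=\|D_v\|_F^2+\chi\,\bbE\|D_vS_v\|^2\quad(1\le v\le m).
\ee
Thus $c_v^1$ is the energy of relay $v$, and $c_v^0$ is the part that it spends on its own noise. Optimizing over schemes of all lengths, let
\be
C^\chi_{\LR}(P)=\sup\Big\{\frac{\calI}{n}: c_v^\chi\le nP_v\text{ for all }v\Big\},\qquad
\calE^\chi_{\LR}=\ln2\,\inf\frac{\sum_vc_v^\chi}{\calI}.
\ee
Then $C^1_{\LR}$ is the usual linear relaying capacity, and $\calE^*_{\LR}:=\calE^1_{\LR}$ is the usual linear minimum energy-per-bit. Both are achieved by coding over repetitions of a scheme \cite{EMZ}. Direct sums of schemes are schemes, so $C^\chi_{\LR}$ is concave and nondecreasing, and hence continuous at positive powers.

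The Gaussian relay channel is the case $m=1$, $g_{10}=a>0$, $g_{21}=b>0$, $g_{20}=1$. There
\be\label{ELR}
\calE^\chi_{\LR}=\inf_{n,\Sigma,D}\
\frac{\tr(\Sigma+\chi a^2D\Sigma D^T+DD^T)}
{\displaystyle\frac12\log\frac{\det((I+abD)\Sigma(I+abD)^T+I+b^2DD^T)}{\det(I+b^2DD^T)}},
\ee
which for $\chi=1$ is the problem studied in \cite{KEL}.

The \emph{$N$-fold split} of a network replaces each relay $v$ by a \emph{cluster} of $N$ nodes. Node $k$ of this cluster receives $Y_{vk}$ and sends a strictly causal function $X_{vk}$ of $Y_{vk}$, where
\be\label{split}
Y_{vk}=\frac{S_v}{\sqrt N}+Z_{vk},\qquad X_v=\sum_{k=1}^NX_{vk},
\ee
and the $Z_{vk}$ are independent and standard. Different nodes may use different maps. The nodes of a cluster do not hear each other. Together they hear exactly as well as the original relay, since $\sum_kY_{vk}/\sqrt N$ is $S_v$ plus standard noise.

We consider two ways to measure the energy of a cluster:
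\be\label{energies}
E_v=\sum_k\bbE\|X_{vk}\|^2\quad(\chi=0),\qquad\qquad E_v=\bbE\|X_v\|^2\quad(\chi=1).
\ee
With $\chi=0$, the split is an ordinary Gaussian network in which each node pays for its own signal. With $\chi=1$, energy is charged as in the original network, and the only change is that the processing is distributed. Let $C_N^\chi(P)$ and $\calE_N^\chi$ be the capacity and the minimum energy-per-bit of the split network, over all codes.

Finally, a \emph{two-hop network} is a network \eqref{network} with no links between relays:
\be\label{twohop}
Y_k=a_kX+Z_k\quad(1\le k\le m),\qquad Y=hX+\sum_kb_kX_k+Z.
\ee
Without loss of generality $a_k,b_k>0$ and $h\ge0$.

\subsection{Prior Bounds}

For the relay channel, the cut-set bound and the block-Markov scheme of \cite{CoverElGamal} give \cite{EMZ}
\be\label{prior}
\frac{1+a^2+b^2}{(1+a^2)(1+b^2)}\le\frac{\calE^*}{2\ln2}\le\min\Big\{1,\frac{a^2+b^2}{a^2(1+b^2)}\Big\}.
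\ee
Upper bounds on $\calE^*_{\LR}$ are given in \cite{EMZ,KEL}. Converses for one relay that improve on the cut-set bound appear in \cite{WBO,LiuOzgur,EGN}.

The closest earlier work concerns amplify-and-forward with many relays. Gastpar and Vetterli \cite{GV} showed that it is asymptotically optimal in regimes where its rate meets a cut-set bound. A result of the same kind holds for multi-hop networks at high SNR \cite{MGM}. Dana and Hassibi \cite{DH} studied how its energy efficiency grows with the number of relays. For two-hop networks with $h=0$, Niesen and Diggavi \cite{ND} showed that bursty amplify-and-forward is within $1.8$ bits and a factor $14$ of capacity when the gains are symmetric, and within a factor $O(\log^4m)$ in general. For arbitrary networks, capacity is known to within an additive gap that is linear in the number of nodes \cite{ADT}. A recent preprint \cite{Wydaeghe} constructs acyclic Gaussian networks whose capacity is not computable.

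Our converse does not pass through a cut-set bound. It turns an arbitrary code into a linear scheme that performs almost as well.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix an acyclic network \eqref{network}, positive powers $P$ and $\chi\in\{0,1\}$. Its $N$-fold splits satisfy
\be
\lim_{N\to\infty}C_N^\chi(P)=C^\chi_{\LR}(P),\qquad
\lim_{N\to\infty}\calE_N^\chi=\calE^\chi_{\LR}.
\ee
Both limits are achieved by codes in which every relay node is linear.
\end{theorem}

For $\chi=1$, the sequence $\calE^1_N$ starts at $\calE^*$ and converges to $\calE^*_{\LR}$. The gap between these two quantities is therefore exactly what is lost by distributing each relay. Thm.~\ref{thm:main} also reduces questions about arbitrary codes to questions about matrices. The following example is proved in Appendix~\ref{app:threshold}.

\begin{corollary}\label{cor:threshold}
For the split Gaussian relay channel and either $\chi$, the limit $\lim_N\calE_N^\chi$ equals $2\ln2$ if $ab\le1$, and is strictly smaller if $ab>1$.
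\end{corollary}

Here $2\ln2$ is the energy-per-bit of direct transmission. If $a>1$ and $ab\le1$, then by \eqref{prior} one relay saves energy, whereas a finely split relay saves none in the limit, whatever code it uses. For $ab>1$, the saving is obtained with a sufficiently long rank-1 scheme, the class studied in \cite{KEL}.

The second theorem concerns finite networks whose relays may all have different gains.

\begin{theorem}\label{thm:twohop}
There is an absolute constant $K$ such that every two-hop network \eqref{twohop}, with any number of relays and any gains, satisfies
\be
(1-K\eta^{1/91})\,\calE^*_{\LR}\le\calE^*\le\calE^*_{\LR},\qquad\text{where }\eta=\calE^*\max_ka_k^2.
\ee
\end{theorem}

Relay $k$ learns at most $a_k^2E_0/2$ nats about the message. Thus, for an efficient code, $\eta/(2\ln2)$ bounds the fraction of the message that any one relay can learn. If $h=1$, then $\eta\le2\ln2\max_ka_k^2$. In that case $\calE^*_{\LR}/\calE^*\to1$ as $\max_ka_k\to0$, uniformly in $m$ and in the $b_k$.

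We have not optimized the exponent $1/91$, and the bound is not numerically useful for networks of moderate size. Networks with cycles are not covered. We also do not evaluate $C^\chi_{\LR}$ or $\calE^\chi_{\LR}$ beyond Corollary~\ref{cor:threshold}.

\section{Linearizing One Cluster}\label{sec:cluster}

For fixed smooth relay maps and fixed $n$, a Taylor expansion and the central limit theorem suggest that a large cluster acts linearly. A converse needs the opposite order of limits. When $n\gg N$, the shift $S_v/\sqrt N$ is large in norm, and a sum of $N$ vectors need not be close to Gaussian. We therefore need estimates in which $n$ does not appear.

We will give the destination two very noisy observations $U,U'$ of the input of each cluster. These reveal little information. Such observations are a known way to simplify high-dimensional laws \cite{Eldan,EAM}, and they play the role of an auxiliary receiver \cite{EGN}. Here $U$ selects a linear map, and $U'$ makes the nonlinear remainder useless to the destination.

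Two elementary facts are used throughout. If $G$ is fresh and $\Gamma=\Cov(V|\Omega)$, then
\be\label{gauss}
I(V;V+\sqrt\nu\,G\,|\,\Omega)\le\frac12\bbE\ln\det\Big(I+\frac\Gamma\nu\Big)
\le\min\Big\{\frac{\bbE\tr\Gamma}{2\nu},\frac{\bbE\tr\Gamma^{1/2}}{2\sqrt\nu}\Big\}.
\ee
If $Q$ is triangular with positive diagonal and $\|Q\|_{\op}\le1$, then
\be\label{triangle}
\|I-Q\|_F^2\le2\sum_i(1-Q_{ii})\le-\ln\det(Q^TQ).
\ee

The first lemma, proved in Appendix~\ref{app:side}, bounds information about an arbitrary input by information about Gaussian noise. Its proof adapts the reverse hypercontractivity argument of Liu and \"Ozg\"ur \cite{LiuOzgur}, which builds on \cite{LvHV}.

\begin{lemma}\label{lem:side}
Let $S$ be any random vector, and let $Y_k=a_kS+Z_k$ with $a_k>0$ and fresh $Z_k$. Let $r_k$ be a function of $Y_k$ and of independent private randomness. Let $u>0$, put $p_k=4ua_k^2$, and assume $\sum_kp_k\le1$. With $Z,Z',G$ fresh, define
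\be
W=\sum_kr_k+Z,\qquad T=\sum_k\sqrt{p_k}\,Z_k+Z',\qquad U'=S+\sqrt u\,G.
\ee
Then $I(S;W|U')\le I(T;W|S)$.
\end{lemma}

The next lemma, proved in Appendix~\ref{app:clt}, is the central limit estimate. It says that a noisy sum of independent terms is nearly independent of any well-spread linear statistic with which it is nearly uncorrelated. The proof projects a score function onto the summands, as in proofs of the entropic central limit theorem \cite{MB}.

\begin{lemma}\label{lem:clt}
Let $\omega_k$ be finitely many independent standard vectors. Let $r_k$ be a function of $\omega_k$, with $B=\sum_k\Var r_k<\infty$. With $Z,Z'$ fresh, let
\be
W=\sum_kr_k+Z,\qquad T=\sum_kA_k\omega_k+Z'.
\ee
Assume that $\|A_k\|_{\op}^2\le\kappa p_k$, where $\kappa\ge1$, $0<p_k\le p\le1$ and $\sum_kp_k\le1$. If $\Cov(W,T)=M_1+M_2$, then
\be
I(T;W)\le\|M_1\|_*+\|M_2\|_F^2+10\kappa^2p^{1/3}B.
\ee
\end{lemma}

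To make the covariance small, we subtract from each node its linear part. This part depends on the input, but the following lemma, proved in Appendix~\ref{app:hermite}, shows that $U$ nearly determines it.

\begin{lemma}\label{lem:hermite}
Let $R=f(aS+Z)$ be square integrable, with $f$ strictly causal, $a>0$ and $Z$ fresh. Let $U=S+\sqrt u\,G$ and $U'=S+\sqrt u\,G'$, with $G,G'$ fresh and $\tau=a^2u\le1/2$. Define
\be
e=\bbE\Var(R|S),\qquad\mu=\bbE[R|S],\qquad J=\bbE[RZ^T|S],\qquad D=\bbE[J|U].
\ee
Then $D$ is strictly lower triangular, and for some function $\beta$ of $(U,U')$,
\be
\bbE\|D\|_F^2\le\bbE\|J\|_F^2\le e,\qquad\bbE\|J-D\|_F^2\le2\tau e,\qquad\|\mu-aDS-\beta\|_2^2\le3\tau^2e.
\ee
\end{lemma}

Now consider one cluster \eqref{split}. Drop the index $v$, call its output $R=\sum_kX_k$, and let $e=\bbE\Var(R|S)$. The nodes are independent given $S$, so $e$ is at most either energy in \eqref{energies}. Let $U,U'$ be as in Lemma~\ref{lem:hermite}. For $\sigma\in(0,1)$ and fresh $Z'$, put
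\be\label{Tdef}
\bar Z=\frac1{\sqrt N}\sum_kZ_k,\qquad T=(1-\sigma)\bar Z+\sqrt{\sigma(1-\sigma)}\,Z'.
\ee
Then $T$ and $\bar Z-T$ have covariances $(1-\sigma)I$ and $\sigma I$. The three lemmas combine as follows; see Appendix~\ref{app:cluster}.

\begin{lemma}\label{lem:cluster}
Let $u\ge1$, $\nu>0$, $\sigma\in(0,1)$ and $N\ge8u$. There are a strictly lower triangular $D=D(U)$ with $\bbE\|D\|_F^2\le e$, and a vector $\beta=\beta(U,U')$, such that
\begin{align}
\|D(S+T)+\beta\|_2&\le(1+u\sqrt{3/N})\,\|R\|_2,\label{cl_energy}\\
\mmse(R|U,U')&\le(1+4u)\,e,\label{cl_mmse}\\
I(S,T;W|U,U')&\le(\sigma/\nu+K_1N^{-1/3})\,e.\label{cl_info}
\end{align}
Here $W=R-D(S+T)+\sqrt\nu\,G''$ with $G''$ fresh, and $K_1$ depends only on $u,\nu,\sigma$.
\end{lemma}

\section{From One Cluster to a Network}\label{sec:network}

We apply Lemma~\ref{lem:cluster} to every cluster. The noise that masks each remainder is borrowed from the nodes downstream. A destination that is told all the masked remainders then sees a linear network. Conditioning on this side information makes the noise slightly non-Gaussian. The following lemma, proved in Appendix~\ref{app:stable}, controls the effect on energy and on rate.

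\begin{lemma}\label{lem:stable}
Let $X$ be square integrable, let $\xi$ be standard and independent of $X$, and let $\delta=I(X,\xi;\Omega)$. Let $V=FX+A\xi+\beta$, where $F,A,\beta$ are functions of $\Omega$. Put $\Lambda=F\Cov(X|\Omega)F^T+AA^T$. For all $\kappa>0$,
\be\label{soft}
\bbE\ln\det(I+\Lambda/\kappa)\le\|V\|_2^2/\kappa+2\delta.
\ee
If $AA^T$ is invertible, then for all $\eps>0$,
\be\label{rate}
I(X;V)\le\frac{1+\eps}2\,\bbE\ln\frac{\det\Lambda}{\det AA^T}+\Big(1+\frac1\eps\Big)\delta.
\ee
\end{lemma}

The bound \eqref{soft} controls a log-determinant, whereas energy is a trace. We close this gap by passing each relay's output through a triangular contraction, which removes the large eigenvalues and preserves causality. This is a matrix form of truncation by outer functions in Hardy spaces; compare \cite{Pisier}. The result is the following lemma, proved in Appendix~\ref{app:network}.

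\begin{lemma}\label{lem:network}
Fix an acyclic network, $\chi\in\{0,1\}$ and $\eps\in(0,1/4]$. There is $N_0$ such that the following holds for all $N\ge N_0$ and all $n$. Take any input $X$ and any strictly causal maps in the $N$-fold split, with energies $E_v$ and total $E=\sum_vE_v$. Then there is a random linear scheme of length $n$ for the original network such that
\be
I(X;Y)\le(1+\eps)\,\bbE\,\calI+2\eps E,\qquad\bbE\,c_v^\chi\le E_v+10\eps E\quad(0\le v\le m).
\ee
\end{lemma}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
Given a linear scheme, let $X_{vk}=D_vY_{vk}/\sqrt N$. The split network then reproduces the scheme exactly. Cluster $v$ uses energy $c_v^1$ if $\chi=1$, and $c_v^0+\bbE\|D_vS_v\|^2/N$ if $\chi=0$. The excess in the second case vanishes as $N\to\infty$, and a vanishing fraction of silent slots restores the power constraints. This proves achievability.

For the converse, Fano's inequality gives $I(X;Y)\ge(1-o(1))\ln M$ along any sequence of codes with vanishing error probability. Let $\bar P=\sum_vP_v$. By Lemma~\ref{lem:network} and the concavity of $C^\chi_{\LR}$, for $N\ge N_0$,
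\begin{align}
C_N^\chi(P)&\le(1+\eps)\,C^\chi_{\LR}(P_0+10\eps\bar P,\ldots,P_m+10\eps\bar P)+2\eps\bar P,\\
\frac{\ln2}{\calE_N^\chi}&\le(1+\eps)\big(1+10(m+1)\eps\big)\frac{\ln2}{\calE^\chi_{\LR}}+2\eps.
\end{align}
Let $N\to\infty$ and then $\eps\to0$.
\end{IEEEproof}

\section{From Equal Gains to Arbitrary Gains}\label{sec:twohop}

In a two-hop network the relays need not form clusters, and some of them may have very strong links to the destination. To handle the latter, we allow the destination an extra observation $Y'=h'X+Z'$, with $Z'$ fresh. For a linear scheme we then set $\calI=I(X;Y,Y')$. The following lemma, proved in Appendix~\ref{app:oneshot}, takes the place of Lemma~\ref{lem:network}.

\begin{lemma}\label{lem:oneshot}
Consider a two-hop network with an extra observation. Let $\eps\in(0,1/4]$, and let $u>0$ satisfy $p:=4u\max_ka_k^2\le1/2$. For any input and any strictly causal maps with energies $E_0,\ldots,E_m$, there is a random linear scheme with $\bbE\,c_k^0\le E_k$ for $0\le k\le m$ and
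\be
I(X;Y,Y')\le\frac{\bbE\,\calI}{1-2\eps}+\frac{2E_0}u+\frac{K_2\,p^{1/15}u}{\eps}\Big(\sum_{k\ge1}a_kb_k\sqrt{E_k}\Big)^2,
\ee
where $K_2$ is an absolute constant.
\end{lemma}

For a set $\calR$ of relays, the \emph{reduced network} deletes these relays and gives the destination an extra observation with $h'^2=\sum_{k\in\calR}a_k^2$. This observation is a sufficient statistic for $(Y_k)_{k\in\calR}$, so the destination can simulate the deleted relays. The next lemma, proved in Appendix~\ref{app:rich}, goes in the other direction.

\begin{lemma}\label{lem:rich}
Let $\eps\in(0,1/4]$ and $\lambda>0$. Suppose that $a_k^2\le\eps\lambda$ for all $k$, and that $b_k^2\ge\lambda/\eps^3$ for $k\in\calR$. If the reduced network has a linear scheme with $\calI>\lambda\sum_{k\ge0}c_k^0$, then the original network has one with $\calI\ge(1-4\eps)\lambda\sum_{k\ge0}c_k^1>0$.
\end{lemma}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:twohop}]
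Only the lower bound needs proof. Let $\lambda^*=\ln2/\calE^*$, and define $\eps$ by $\max_ka_k^2=\eps^{91}\lambda^*$. We may assume that $\eps$ is below a small absolute constant, since otherwise the claim is trivial for large $K$. Let $\calR=\{k:b_k^2\ge\lambda^*/\eps^3\}$ and $\gamma^2=\sum_{k\notin\calR}a_k^2b_k^2$.

We first bound $\gamma$, assuming it is nonzero. Let the source send one symbol of energy $1/\lambda^*$. In the next slot, let each relay $k\notin\calR$ forward its observation with factor $a_kb_k/(\gamma\sqrt{\lambda^*})$. The total energy is at most $3/\lambda^*$, so this scheme carries at most $3$ nats. Its SNR in the second slot is at least $(\gamma/\lambda^*)^2/(1+\eps^{-3})$. Hence $\gamma^2\le2\exp(6)\,(\lambda^*)^2/\eps^3$.

Apply Lemma~\ref{lem:oneshot} to the reduced network with $u=1/(\eps\lambda^*)$, so that $p\le4\eps^{90}$. If a code has total energy $E$, the squared sum in the lemma is at most $\gamma^2E$. The two error terms therefore total at most $K_3\eps\lambda^*E$, with $K_3$ absolute. By Fano's inequality, the supremum of $\calI/\sum_kc_k^0$ in the reduced network is at least $(1-2\eps)(1-K_3\eps)\lambda^*$. Thus Lemma~\ref{lem:rich} applies with $\lambda=(1-(K_3+3)\eps)\lambda^*$. It gives $\ln2/\calE^*_{\LR}\ge(1-(K_3+7)\eps)\lambda^*$. Since $\eps=(\eta/\ln2)^{1/91}$, the theorem follows.
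\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:side}}\label{app:side}

With $G''$ fresh, let $G^*=\big(T+(1-\sum_kp_k)^{1/2}G''\big)/\sqrt2$. This vector is standard and independent of $S$, and $\Cov(Z_k,G^*)=a_k\sqrt{2u}\,I$. Write
\be
Y_k=a_k(S+\sqrt{2u}\,G^*)+(Z_k-a_k\sqrt{2u}\,G^*).
\ee
The second terms are jointly independent of $(S,G^*)$. Hence the density of $W$ given $(S,G^*)$ has the form $q(w|S+\sqrt{2u}\,G^*)$, where $q$ is positive and bounded.

Let $\pi(w|s)$ be the density of $W$ given $S$, and let $\bar q(w|y)=\bbE\,q(w|y+\sqrt u\,G'')$. Since $W$ and $U'$ are independent given $S$, and $\bar q(\cdot|y)$ is a probability density,
\be\label{variational}
I(S;W|U')\le\bbE\ln\frac{\pi(W|S)}{\bar q(W|U')}.
\ee
Fix $s,w$, and let $F(x)=q(w|s+\sqrt{2u}\,x)/\pi(w|s)$. This is the density of $G^*$ given $(S,W)=(s,w)$, relative to the standard law. Moreover,
\be
\frac{\bar q(w|s+\sqrt u\,x)}{\pi(w|s)}=\bbE\,F\Big(\frac{x+G''}{\sqrt2}\Big)=:\bar F(x).
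\ee
Borell's reverse hypercontractive inequality \cite{Borell}, \cite[Lemma~2]{LiuOzgur}, with exponents $0$ and $1/2$ and correlation $1/\sqrt2$, states that $\bbE\ln\bar F(G)\ge2\ln\bbE\sqrt{F(G)}$. Jensen's inequality under the density $F$ gives
\be
2\ln\bbE\sqrt{F(G)}=2\ln\bbE\big[F(G)\,F(G)^{-1/2}\big]\ge-\bbE[F(G)\ln F(G)].
\ee
Average over $(S,W)$, which is independent of $G$. The right side of \eqref{variational} is then at most $I(G^*;W|S)\le I(T;W|S)$.

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

We may center the $r_k$. Let $e_k=\Var r_k$ and $\Psi=\Cov T=I+\sum_kA_kA_k^T$. The gradient in $t$ of the logarithm of the density ratio of $(T|W)$ to $T$ is
\be
\phi=\bbE[\Psi^{-1}T-Z'\,|\,T,W].
\ee
The Gaussian logarithmic Sobolev inequality \cite{Gross} bounds the relative entropy of a law with density $f$ with respect to $\mathcal N(0,\Psi)$ by half the mean of $(\nabla\ln f)^T\Psi\,\nabla\ln f$ under that law. Thus $I(T;W)\le\Phi/2$, where $\Phi=\bbE[\phi^T\Psi\phi]$. Note that $\bbE\phi=0$, $\|\phi\|_2^2\le\Phi$, and $\Cov\phi\preceq I-\Psi^{-1}\preceq I$. It follows that $C=\bbE[\phi Z^T]$ satisfies
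\be\label{Cbounds}
\|C\|_{\op}\le1,\qquad\|C\|_F^2\le\Phi.
\ee

Let $s=p^{1/6}$. Decompose the noises into independent standard vectors as
\be
Z=sG+\sqrt{1-s^2}\,G',\qquad Z'=\sum_k\sqrt{p_k}\,G_k+\Big(1-\sum_kp_k\Big)^{1/2}G_0.
\ee
Define
\be
V_k=r_k+sG,\qquad T_k=A_k\omega_k+\sqrt{p_k}\,G_k,\qquad\zeta_k=A_k\omega_k-A_kA_k^TG_k/\sqrt{p_k}.
\ee
We have $T-\Psi Z'=\sum_kA_k(\omega_k-A_k^TZ')$. Given $Z'$, $Z$ and all the $\omega_j$, the mean of $G_k$ is $\sqrt{p_k}\,Z'$. Hence
\be
\Phi=\bbE\langle T-\Psi Z',\phi\rangle=\sum_k\bbE\langle\zeta_k,\phi\rangle=\sum_k\bbE\langle\zeta_k,\phi_k\rangle,
\ee
where $\phi_k=\bbE[\phi|\omega_k,G_k,G]$. The pair $(W,T)$ equals $(V_k,T_k)$ plus a term independent of $(\omega_k,G_k,G)$. So $\phi_k$ is a function of $(V_k,T_k)$. Also $\sum_k\bbE\langle\zeta_k,CV_k\rangle=\tr(C\Cov(W,T))$. With $\hat\zeta_k=\bbE[\zeta_k|V_k,T_k]$, we obtain
\be\label{Phi_split}
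\Phi=\tr(C\Cov(W,T))+\sum_k\bbE\langle\hat\zeta_k,\phi_k-CV_k\rangle.
\ee
We bound the two factors in the last sum separately.

The Gaussian vector $\zeta_k$ is uncorrelated with $T_k$, and so independent of it. Therefore
\be
I(\zeta_k;V_k,T_k)=I(\zeta_k;V_k|T_k)\le I(r_k;V_k)\le e_k/(2s^2).
\ee
Also $\Cov\zeta_k=A_kA_k^T+(A_kA_k^T)^2/p_k\preceq2\kappa^2p_kI$. A law with mean $x$ has relative entropy at least $\|x\|^2/(2t)$ with respect to a centered Gaussian with covariance at most $tI$. Hence
\be\label{zetahat}
\|\hat\zeta_k\|_2\le\sqrt2\,\kappa\sqrt{p_ke_k}/s.
\ee

Next let $\phi_0=\bbE[\phi|G]$, and write
\be
\phi_k-CV_k=(\phi_k-\phi_0)+(\phi_0-sCG)-Cr_k.
\ee
The vectors $\phi_k-\phi_0$ are projections of $\phi$ onto mutually orthogonal subspaces, so $\sum_k\|\phi_k-\phi_0\|_2^2\le\Phi$. The Hermite expansion of $\bbE[\phi|Z]$ has no constant term and has linear term $CZ$. Conditioning on $G$ multiplies its term of degree $j$ by $s^j$, so $\|\phi_0-sCG\|_2\le s^2\sqrt\Phi$. Finally, $\|Cr_k\|_2\le\sqrt{e_k}$.

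Insert these bounds, \eqref{Cbounds} and \eqref{zetahat} into \eqref{Phi_split}, and apply the Cauchy--Schwarz inequality:
\be
\Phi\le\|M_1\|_*+\|M_2\|_F\sqrt\Phi+\frac{\sqrt2\,\kappa}{s}\Big(\sqrt{pB\Phi}+s^2\sqrt{B\Phi}+\sqrt p\,B\Big).
\ee
Since $\sqrt p/s=p^{1/3}\le s$, this gives $\Phi\le x+y\sqrt\Phi$ with
\be
x=\|M_1\|_*+\sqrt2\,\kappa p^{1/3}B,\qquad y=\|M_2\|_F+2\sqrt2\,\kappa s\sqrt B.
\ee
Thus $\Phi/2\le x+y^2/2\le\|M_1\|_*+\|M_2\|_F^2+(\sqrt2+8)\kappa^2p^{1/3}B$.

\section{Proof of Lemma~\ref{lem:hermite}}\label{app:hermite}

Given $S$, the entry $R_i$ is independent of $Z_j$ for $j\ge i$. So $J$ and $D$ are strictly lower triangular.

Condition on $S$, and expand $f(aS+z)=\sum_{j\ge0}F_j(z)$ into Hermite terms of degree $j$. Then $F_0=\mu$ and $F_1(z)=Jz$. Let $v_j$ be the squared norm of $F_j$ under the standard law. We have $v_1=\|J\|_F^2$ and $\sum_{j\ge1}v_j=\Var(R|S)$. With Jensen's inequality, this gives the first claim.

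The function $\tilde f(y)=\bbE f(ay+\sqrt{1-\tau}\,Z)$ does not depend on $S$, and
\be
\tilde f(S+\sqrt u\,x)=\sum_j\tau^{j/2}F_j(x).
\ee
Differentiating in $x$ gives $a^{-1}\nabla\tilde f(U)=J+\sum_{j\ge2}\tau^{(j-1)/2}\nabla F_j(G)$. The $\nabla F_j$ are orthogonal, with squared norms $jv_j$. Also $j\tau^{j-1}\le2\tau$ for $j\ge2$. Thus a function of $U$ estimates $J$ with mean squared error at most $2\tau e$, and $D$ does at least as well.

Finally, let $\beta=\tilde f(U')-aDU'$. Then
\be
\beta+aDS-\mu=\sqrt\tau\,(J-D)G'+\sum_{j\ge2}\tau^{j/2}F_j(G').
\ee
The terms are orthogonal given $(S,U)$. The mean square is therefore at most $2\tau^2e+\tau^2e$.

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

Apply Lemma~\ref{lem:hermite} to each node, with $a=N^{-1/2}$ and $\tau=u/N$, to obtain $e_k,J_k,D_k,\beta_k$. Then $\sum_ke_k=e$. Put $J=\sum_kJ_k/\sqrt N$, $D=\sum_kD_k/\sqrt N$, $\beta=\sum_k\beta_k$ and $\mu=\bbE[R|S]$. By the Cauchy--Schwarz inequality,
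\be\label{cl_basic}
\bbE\|D\|_F^2\le e,\qquad\bbE\|J-D\|_F^2\le\frac{2ue}N,\qquad\|\mu-DS-\beta\|_2\le u\sqrt{\frac{3e}N}.
\ee
Since $T$ is independent of $(S,U,U')$,
\be
\|D(S+T)+\beta\|_2^2\le\big(\|\mu\|_2+u\sqrt{3e/N}\big)^2+e.
\ee
Together with $\|R\|_2^2=\|\mu\|_2^2+e$, this gives \eqref{cl_energy}. The estimate $DU'+\beta$ of $R$ has mean squared error at most $e+(u\sqrt{3e/N}+\sqrt{ue})^2$, which gives \eqref{cl_mmse}.

For \eqref{cl_info}, let $r_k=X_k-DY_k/\sqrt N$. Given $(S,U)$, the $r_k$ are independent and $\Cov(r_k,Z_k)=J_k-D/\sqrt N$. Also $\sum_k\bbE\Var(r_k|S,U)\le4e$. Split the noise of $W$ to write $W=W'+W''$, where
\be
W'=\sum_kr_k+\sqrt{\nu/2}\,G_1,\qquad W''=D(\bar Z-T)+\sqrt{\nu/2}\,G_2.
\ee
By the chain rule and \eqref{gauss},
\be\label{cl_three}
I(S,T;W|U,U')\le I(S;W'|U,U')+I(T;W'|S,U)+\sigma e/\nu.
\ee
Below, implied constants depend only on $u,\nu,\sigma$.

For the second term, rescale $T$ and $W'$ to have unit noise. Apply Lemma~\ref{lem:clt} given $(S,U)$, with $p_k=1/N$, $\kappa=1/\sigma$ and $M_1=0$. The covariance is a constant multiple of $J-D$. By \eqref{cl_basic}, this term is $O(N^{-1/3})\,e$.

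For the first term, partition the nodes into $L=\lceil8u\rceil$ groups $\calG_\ell$, each of size at most $\lceil N/L\rceil\le N/(4u)$. We choose the partition as follows. The matrices $H_k=J_k-J/\sqrt N$ sum to zero, and $\sum_k\bbE\|H_k\|_F^2\le e$. Under a uniformly random relabeling of the nodes, the cross terms in $\|\sum_{k\in\calG_\ell}H_k\|_F^2$ have nonpositive mean. So some fixed partition has $\sum_\ell\bbE\|\sum_{k\in\calG_\ell}H_k\|_F^2\le e$. For this partition, \eqref{cl_basic} gives
\be\label{partition}
\sum_\ell\bbE\Big\|\sum_{k\in\calG_\ell}\Big(J_k-\frac D{\sqrt N}\Big)\Big\|_F^2\le2e+4ue.
\ee
Write $W'=\sum_\ell W_\ell$, where $W_\ell$ is $\sum_{k\in\calG_\ell}r_k$ plus independent noise of variance $\nu/(2L)$. The $W_\ell$ are independent given $(S,U,U')$, so
\be
I(S;W'|U,U')\le\sum_\ell I(S;W_\ell|U,U').
\ee
Rescale each $W_\ell$ to have unit noise. Apply Lemma~\ref{lem:side} given $U$, and then Lemma~\ref{lem:clt} given $(S,U)$, with $p_k=4u/N$ and $\kappa=1$. By \eqref{partition}, the sum is at most
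\be
\frac{2L}\nu\Big[\frac{4u}N(2+4u)+40\Big(\frac{4u}N\Big)^{1/3}\Big]e=O(N^{-1/3})\,e.
\ee
Substituting into \eqref{cl_three} proves \eqref{cl_info}.

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $\delta'=I(\xi;\Omega|X)$, so that $\delta=I(X;\Omega)+\delta'$. The mean relative entropy of the law of $\xi$ given $(X,\Omega)$, with respect to the standard law, is $\delta'$. The Donsker--Varadhan inequality therefore gives, for a function $\psi$ and a fresh $G$,
\be\label{DV}
\bbE\,\psi(X,\Omega,\xi)\le\delta'+\bbE\ln\bbE\big[\exp\psi(X,\Omega,G)\,\big|\,X,\Omega\big].
\ee

Take $\psi=-\|V\|^2/(2\kappa)$, and put $y=FX+\beta$. Evaluating the Gaussian integral gives
\be
\|V\|_2^2/\kappa+2\delta'\ge\bbE\big[\ln\det(I+AA^T/\kappa)+y^T(\kappa I+AA^T)^{-1}y\big].
\ee
We have $\bbE[yy^T|\Omega]\succeq F\Cov(X|\Omega)F^T$. The tangent bound for the concave function $\ln\det$ now gives \eqref{soft}.

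For \eqref{rate}, apply an invertible affine map, depending on $\Omega$, that takes $V$ to $y+\xi'$ with the following properties. The vector $y$ is a function of $(X,\Omega)$. Given $\Omega$, it is centered with covariance $\operatorname{diag}(\lambda_i)$. The vector $\xi'$ is the image of $\xi$ under a matrix with orthonormal rows. Then $\det\Lambda/\det AA^T=\prod_i(1+\lambda_i)$. By data processing, the mean relative entropy of $\xi'$ given $(X,\Omega)$ is at most $\delta'$, so \eqref{DV} holds for $\xi'$. Using $\mathcal N(0,\operatorname{diag}(1+\lambda_i))$ as a reference law for the output,
\be
I(X;V|\Omega)\le\delta'+\bbE\,\imath,\qquad
\imath=\frac12\sum_i\Big[\ln(1+\lambda_i)+\frac{(y_i+\xi_i')^2}{1+\lambda_i}-\xi_i'^2\Big].
\ee
Apply \eqref{DV} with $\psi=\eps\,\imath$, and let $\alpha=1+\eps$. The Gaussian integral gives
\be
\bbE\,\imath\le\frac{\delta'}\eps+\frac12\bbE\sum_i\Big[\ln(1+\lambda_i)+\frac{\alpha\lambda_i}{1+\alpha\lambda_i}-\frac1\eps\ln\frac{1+\alpha\lambda_i}{1+\lambda_i}\Big].
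\ee
Since $\ln t\ge1-1/t$, the last two terms in the bracket total at most $\eps\lambda_i/(1+\alpha\lambda_i)\le\eps\ln(1+\lambda_i)$. Now \eqref{rate} follows from $I(X;V)\le I(X;\Omega)+I(X;V|\Omega)$.

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

\emph{Parameters.} Let $\bar g=\max_v\sum_wg_{vw}^2$ and $\nu=\eps/(2\bar g)$. Put $d_{m+1}=\eps^2$, and choose $d_m,\ldots,d_1>0$ in turn so that
\be\label{d_choice}
d_v+\sqrt{md_v/(\nu\eps)}\le d_{v+1}/2.
\ee
Put $u_0=0$, and choose $u_1,\ldots,u_m\ge1$ in turn so that
\be\label{u_choice}
\bar g\max_{w<v}(1+4u_w)\le u_vd_1/4.
\ee
Choose $\sigma\in(0,\eps]$ with $m\sigma/\nu\le d_1/8$. Finally, choose $N_0$ so that, for all relays $v$ and all $N\ge N_0$,
\be\label{N_choice}
N\ge8u_v,\qquad K_1(u_v,\nu/m,\sigma)N^{-1/3}\le d_1/8,\qquad(1+u_v\sqrt{3/N})^2\le1+\eps.
\ee
None of these choices depends on $n$ or on the code.

\emph{Splitting the noise.} By acyclicity, $S_v$ is independent of the noises of cluster $v$. Apply Lemma~\ref{lem:cluster} to this cluster with parameters $(u_v,\nu/m,\sigma)$, to obtain $U_v,U_v',T_v,D_v,\beta_v$. For the destination, put $T_{m+1}=Z_{m+1}$. Let $\hat Y_v=S_v+T_v$, so that $\hat Y_{m+1}=Y$. Each $T_v$ is white with variance at least $1-\eps$. We may therefore decompose it as
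\be\label{T_split}
T_v=\sqrt{1-2\eps}\,\xi_v+\sqrt\nu\sum_{1\le w<v}g_{vw}(G_{vw}+G'_{vw})+O_v,
\ee
where the $\xi_v,G_{vw},G'_{vw}$ are standard, $O_v$ is white Gaussian, and all of them are independent. We draw these pieces from their conditional law given $T_v$, using independent randomness. Let $\xi=(\xi_1,\ldots,\xi_{m+1})$ and $\Theta=(X,\xi)$.

\emph{Side information.} For each relay $w$ we will choose a lower triangular contraction $Q_w$, and set $D_w'=Q_wD_w$. For $v>w$, define
\be
W_{vw}=X_w-D_w\hat Y_w+\sqrt\nu\,G_{vw},\qquad W'_{vw}=(I-Q_w)D_w\hat Y_w+\sqrt\nu\,G'_{vw}.
\ee
Let $\Omega_v$ consist of $O_w,U_w,U_w'$ for all $w\le v$, together with $W_{v'w},W'_{v'w}$ for all $w<v$ and $v'>w$. (There are no $U_{m+1},U'_{m+1}$.) The matrix $Q_w$ will be a function of $\Omega_w$, so these definitions are not circular. By \eqref{T_split},
\be
\hat Y_v=g_{v0}X+\sum_{1\le w<v}g_{vw}D_w'\hat Y_w+\sqrt{1-2\eps}\,\xi_v+\Big[O_v+\sum_{1\le w<v}g_{vw}(W_{vw}+W'_{vw})\Big].
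\ee
The bracket is a function of $\Omega_v$. Solving the recursion,
\be\label{affine}
\hat Y_v=F_vX+A_v\xi+(\text{a function of }\Omega_v).
\ee
Here $F_v,A_v$ are the transfer matrices to node $v$ in the original network, with relay matrices $D_w'$ and noise variance $1-2\eps$.

If $\chi=0$, take $Q_v=I$. If $\chi=1$, put
\be
\kappa_v=\eps/d_v,\qquad\Lambda_v=D_v\big(F_v\Cov(X|\Omega_v)F_v^T+A_vA_v^T\big)D_v^T,
\ee
and let $Q_v$ be the inverse of the lower Cholesky factor of $I+\Lambda_v/\kappa_v$. Then $Q_v^TQ_v=(I+\Lambda_v/\kappa_v)^{-1}$.

\emph{The side information is small.} We prove by induction that
\be\label{induction}
I(\Theta;\Omega_v)\le d_vE,\qquad1\le v\le m+1.
\ee
Suppose that this holds for a relay $v$. If $\chi=1$, apply \eqref{soft} to $V=D_v\hat Y_v+\beta_v$. By \eqref{cl_energy} and \eqref{N_choice}, $\|V\|_2^2\le(1+\eps)E_v$. Hence
\be\label{soft_v}
\bbE\tr(Q_v\Lambda_vQ_v^T)\le\kappa_v\,\bbE\ln\det(I+\Lambda_v/\kappa_v)\le E_v+3\eps E\le2E.
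\ee
By \eqref{triangle}, it follows that $\bbE\|I-Q_v\|_F^2\le2d_vE/\eps$.

We pass from $\Omega_v$ to $\Omega_{v+1}$ in four steps, and bound the information about $\Theta$ added by each.
\begin{enumerate}
\item Add $(W_{v'v})_{v'>v}$. Given $(S_v,T_v,U_v,U_v')$, these vectors are independent of $(\Theta,\Omega_v)$. Indeed, their remaining randomness consists of the $G_{v'v}$ and the noises $Z_{vk}$, and the latter affect the pieces in \eqref{T_split} only through $T_v$. There are at most $m$ of these vectors, so they are no more informative than one with noise variance $\nu/m$. By \eqref{cl_info}, the increase is at most $d_1E/4$.

\item Add $(W'_{v'v})_{v'>v}$. If $\chi=0$, these are independent noise. If $\chi=1$, let $\Gamma$ be the covariance of $D_v\hat Y_v$ given everything revealed so far. Then $\bbE\tr\Gamma\le\|V\|_2^2\le2E$. By \eqref{gauss}, the increase is at most
\be
\frac12\sqrt{\frac m\nu}\ \bbE\|(I-Q_v)\Gamma^{1/2}\|_*
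\le\frac12\sqrt{\frac m\nu\,\bbE\|I-Q_v\|_F^2\ \bbE\tr\Gamma}
\le\sqrt{\frac{md_v}{\nu\eps}}\,E.
\ee

\item Add $O_{v+1}$. It is independent of $\Theta$ and everything revealed so far, taken jointly, so it adds nothing.

\item If $v<m$, add $(U_{v+1},U'_{v+1})$. By \eqref{cl_mmse}, $\mmse(S_{v+1}|\Omega_v)\le\bar g\sum_{w\le v}(1+4u_w)E_w$. By \eqref{gauss} and \eqref{u_choice}, the increase is at most $d_1E/4$.
\end{enumerate}
With \eqref{d_choice}, these bounds give \eqref{induction} for $v+1$. Steps 3 and 4 alone give the base case $v=1$.

\emph{The linear scheme.} Let $\Sigma=\Cov(X|\Omega_{m+1})$. Take the scheme with input covariance $\Sigma/(1-2\eps)$ and relay matrices $D_v'$, which are strictly lower triangular. Its signals are $(1-2\eps)^{-1/2}$ times those obtained with input covariance $\Sigma$ and noise variance $1-2\eps$.

Apply \eqref{rate} to \eqref{affine} with $v=m+1$. Here $A_{m+1}A_{m+1}^T\succeq(1-2\eps)I$ and $\delta\le\eps^2E$. This gives $I(X;Y)\le(1+\eps)\bbE\,\calI+2\eps E$.

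It remains to bound the costs. At the source, $\bbE\,c_0^\chi\le E_0/(1-2\eps)$. If $\chi=0$, then $\bbE\,c_v^0=\bbE\|D_v\|_F^2\le E_v$. If $\chi=1$, then
\be
(1-2\eps)\,c_v^1=\tr\big(D_v'(F_v\Sigma F_v^T+A_vA_v^T)D_v'^T\big).
\ee
Every matrix here except $\Sigma$ is a function of $\Omega_v$, and $\bbE[\Sigma|\Omega_v]\preceq\Cov(X|\Omega_v)$. So \eqref{soft_v} gives $(1-2\eps)\bbE\,c_v^1\le E_v+3\eps E$. Since $\eps\le1/4$, in every case $\bbE\,c_v^\chi\le E_v+10\eps E$.

\section{Proof of Lemma~\ref{lem:oneshot}}\label{app:oneshot}

Discard silent relays. Let $R_k=b_kX_k$, $e_k=b_k^2E_k$, $p_k=4ua_k^2$ and $\kappa=p^{-2/15}$. Apply Lemma~\ref{lem:hermite} to $R_k$, with $S=X$ and the same $U,U'$ for all $k$. This gives $J_k$ and $D_k$ with
\be\label{os_basic}
\bbE\|D_k\|_F^2\le e_k,\qquad\bbE\|J_k-D_k\|_F^2\le p\,e_k.
\ee

\emph{Groups.} Order the relays by decreasing $e_k/p_k$. Cut the list greedily into groups $\calG_0,\calG_1,\ldots$ with $\sum_{k\in\calG_\ell}p_k\le1$. In every group but the last, this sum is at least $1/2$. Let $B_\ell=\sum_{k\in\calG_\ell}e_k$. Then
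\be
\sqrt{B_{\ell+1}}\le\min_{k\in\calG_\ell}\sqrt{e_k/p_k}\le2\sum_{k\in\calG_\ell}\sqrt{p_ke_k}.
\ee
For $\ell\ge1$, choose $\nu_\ell$ proportional to $\sqrt{B_\ell}$, with sum $\eps$. Then
\be\label{calB}
\calB:=\sum_{\ell\ge1}\frac{B_\ell}{\nu_\ell}\le\frac{16u}\eps\Big(\sum_ka_kb_k\sqrt{E_k}\Big)^2.
\ee
The observations of $\calG_0$ will be given to the destination, and these relays will be silent in the linear scheme. From now on, $k$ ranges over the other groups.

\emph{Truncation.} For $k\in\calG_\ell$, let $\theta_k^2=\kappa p_k\nu_\ell$. Let $Q_k$ be the lower Cholesky factor in $Q_kQ_k^T=(I+D_k^TD_k/\theta_k^2)^{-1}$. Then $D_k'=D_kQ_k$ is strictly lower triangular, with $\|D_k'\|_F\le\|D_k\|_F$ and $\|D_k'\|_{\op}\le\theta_k$. By \eqref{triangle}, $\|I-Q_k\|_F\le\|D_k\|_F/\theta_k$. Therefore
\be\label{nuclear}
\|D_k'(Q_k^T-I)\|_*\le\frac{\|D_k\|_F^2}{\theta_k},\qquad
\|D_k(I-Q_kQ_k^T)\|_*\le\frac{\|D_k\|_F^2}{\theta_k}.
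\ee
The second bound holds because a singular value $t$ of $D_k$ contributes $t^3/(\theta_k^2+t^2)$.

With $Z_k'$ fresh, the vector $\tilde Z_k=Q_k^TZ_k+(I-Q_k^TQ_k)^{1/2}Z_k'$ is standard given $(X,U)$. Let
\be
r_k=R_k-D_k'(a_kQ_k^TX+\tilde Z_k).
\ee
This is a function of $(Y_k,Z_k',U)$, and $\bbE\Var(r_k|X,U)\le4e_k$. Given $(X,U)$,
\be\label{os_cov}
\Cov(r_k,Z_k)=D_k(I-Q_kQ_k^T)+(J_k-D_k),\qquad\Cov(r_k,\tilde Z_k)=(J_k-D_k)Q_k.
\ee

\emph{Decomposition.} Split the destination's noise into independent parts. Apart from the signals of $\calG_0$, the output $Y$ is the sum of
\begin{align}
Y^{\mathrm{lin}}&=hX+\sum_kD_k'(a_kX+\tilde Z_k)+\sqrt{1-2\eps}\,G^{\mathrm{lin}},\\
Y^{\mathrm{err}}&=\sum_ka_kD_k'(Q_k^T-I)X+\sqrt\eps\,G^{\mathrm{err}},\\
W_\ell&=\sum_{k\in\calG_\ell}r_k+\sqrt{\nu_\ell}\,G_\ell,\qquad\ell\ge1.
\end{align}
(If $\calG_0$ is the only group, some independent noise is left over, and it can be dropped.) Let $W=(W_\ell)_\ell$. Given $(X,U,U')$, the three collections $(Y_k)_{k\in\calG_0}$, $Y^{\mathrm{err}}$ and $(Y^{\mathrm{lin}},Y',W)$ are independent. The chain rule gives
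\begin{multline}\label{five}
I(X;Y,Y')\le I\big(X;U,U',(Y_k)_{k\in\calG_0}\big)+I(X;Y^{\mathrm{lin}},Y'|U,U')+I(X;Y^{\mathrm{err}}|U,U')\\
+I(X;W|U,U')+I(Y^{\mathrm{lin}};W|X,U).
\end{multline}

The first term is at most $\frac{E_0}2(\frac2u+\frac1{4u})\le2E_0/u$.

For the second term, let $\Sigma=\bbE[\Cov(X|U,U')|U]$. Then $\bbE\tr\Sigma\le E_0$. Also $\Sigma\preceq uI$, because $U'$ itself estimates $X$ with error covariance $uI$. Take the linear scheme with covariance $\Sigma$ and relay matrices $D_k'/b_k$. It has $\bbE\,c_k^0\le E_k$. Given $U$, its channel is the channel from $X$ to $(Y^{\mathrm{lin}},Y')$, except that the destination's noise has variance $1$ instead of $1-2\eps$. Gaussian inputs maximize mutual information, which is concave in the input covariance. So the second term is at most $\bbE\,\calI/(1-2\eps)$.

By \eqref{gauss}, concavity, $\Sigma\preceq uI$ and \eqref{nuclear}, the third term is at most
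\be
\frac12\sqrt{\frac u\eps}\sum_k\frac{a_ke_k}{\theta_k}=\frac14\sum_{\ell\ge1}\frac{B_\ell}{\sqrt{\kappa\eps\nu_\ell}}\le\frac{\calB}{\sqrt\kappa}.
\ee

The fourth term is at most $\sum_\ell I(X;W_\ell|U,U')$. Apply Lemma~\ref{lem:side} to $W_\ell/\sqrt{\nu_\ell}$ given $U$. Then apply Lemma~\ref{lem:clt} given $(X,U)$, with $\omega_k=(Z_k,Z_k')$ and with $1$ in place of $\kappa$. By \eqref{os_cov}, we may take
\be
M_1=\sum_{k\in\calG_\ell}\sqrt{\frac{p_k}{\nu_\ell}}\,D_k(I-Q_kQ_k^T),\qquad
M_2=\sum_{k\in\calG_\ell}\sqrt{\frac{p_k}{\nu_\ell}}\,(J_k-D_k).
\ee
By \eqref{nuclear} and \eqref{os_basic}, $\bbE\|M_1\|_*\le B_\ell/(\nu_\ell\sqrt\kappa)$ and $\bbE\|M_2\|_F^2\le pB_\ell/\nu_\ell$. So the fourth term is at most $(\kappa^{-1/2}+p+40p^{1/3})\calB$.

For the fifth term, let $T_\ell=\nu_\ell^{-1/2}\sum_{k\in\calG_\ell}D_k'\tilde Z_k+G_\ell'$, with the $G'_\ell$ independent and standard. Since $\sum_\ell\nu_\ell\le1-2\eps$, we may realize the noise in $Y^{\mathrm{lin}}$ as $\sum_\ell\sqrt{\nu_\ell}\,T_\ell$ plus an independent term. The pairs $(T_\ell,W_\ell)$ are independent given $(X,U)$. So the fifth term is at most $\sum_\ell I(T_\ell;W_\ell|X,U)$. Lemma~\ref{lem:clt} applies because $\|D_k'\|_{\op}^2/\nu_\ell\le\kappa p_k$. By \eqref{os_cov}, we may take $M_1=0$ and
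\be
M_2=\frac1{\nu_\ell}\sum_{k\in\calG_\ell}(J_k-D_k)Q_kD_k'^T,\qquad\bbE\|M_2\|_F^2\le\frac{\kappa pB_\ell}{\nu_\ell}.
\ee
So the fifth term is at most $(\kappa p+40\kappa^2p^{1/3})\calB$.

Since $\kappa=p^{-2/15}$, the last three terms of \eqref{five} total at most $84p^{1/15}\calB$. The lemma follows from \eqref{calB}.

\section{Proof of Lemma~\ref{lem:rich}}\label{app:rich}

With the relay matrices fixed, $\calI=\frac12\ln\det(I+\Sigma F)$, where $F=F_0+h'^2I$ and $F_0\succeq0$ accounts for $Y$. Replace $\Sigma$ by the maximizer of $\calI-\lambda\tr\Sigma$, which preserves the hypothesis. By water-filling, an eigenvector of $F$ with eigenvalue $f>2\lambda$ receives energy $1/(2\lambda)-1/f$, and the others receive none. Let $d\ge1$ be the number of active eigenvectors, and let them be the columns of $V$.

Add energy $\eps/\lambda$ to each active eigenvector. This adds $d\eps/\lambda$ to the cost and $\frac d2\ln(1+2\eps)\ge d\eps(1-\eps)$ to $\calI$. With $c=\sum_kc_k^0$, the new scheme satisfies
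\be
\calI\ge(1-\eps)\lambda c,\qquad d\le\lambda c/\eps,\qquad\Sigma\preceq I/\lambda.
\ee
Run this scheme in the original network. If $\calR$ is nonempty, append $d$ slots in which only the relays in $\calR$ transmit, with relay $k$ sending $a_kV^TY_k/(b_kh'\sqrt\eps)$. In these slots the destination receives a multiple of $h'V^TX$ plus independent white noise of variance $1+\eps$. Since $X$ lies in the range of $V$, the mutual information is at least $\calI/(1+\eps)$.

The squared Frobenius norms of the new relay matrices total
\be
\sum_{k\in\calR}\frac{a_k^2\,d}{b_k^2h'^2\eps}\le\frac{d\eps^2}\lambda\le\eps c.
\ee
Since $a_k^2\Sigma\preceq\eps I$, every relay has $c_k^1\le(1+\eps)c_k^0$. The information per unit energy is thus at least $(1-\eps)\lambda/(1+\eps)^3\ge(1-4\eps)\lambda$.

\section{Proof of Corollary~\ref{cor:threshold}}\label{app:threshold}

By Thm.~\ref{thm:main}, it is enough to consider \eqref{ELR}. Taking $D=0$ and $\Sigma\to0$ shows that $\calE^0_{\LR}\le\calE^1_{\LR}\le2\ln2$.

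Suppose that $ab\le1$. Let $H=I+abD$, and let $x_1,\ldots,x_n$ be the eigenvalues of $H^TH$. Since $D$ is strictly lower triangular, $\sum_i\ln x_i=0$ and $\sum_ix_i=n+a^2b^2\|D\|_F^2$. Dropping the forwarded noise and water-filling,
\be
2\calI-\tr\Sigma\le\sum_{i:x_i>1}\Big(\ln x_i-1+\frac1{x_i}\Big)\le\sum_i(x_i-1-\ln x_i)=a^2b^2\|D\|_F^2.
\ee
The second step uses $2\ln x\le x-1/x$ for $x\ge1$, and $x-1-\ln x\ge0$ for $x>0$. Hence $2\calI\le c_0^0+c_1^0$, and so $\calE^0_{\LR}\ge2\ln2$.

Now suppose that $ab>1$. Choose $n$ so that $\rho=1-1/n$ satisfies $a^2b^2\rho>1$. Let $s$ be the unit vector with equal positive entries, and let $D_{ij}=t/n$ for $j<i$. Then $s^T(D+D^T)s=\rho t$ and $\|D\|_F^2=\rho t^2/2$. Take $\Sigma=qss^T$ with $q=ab\rho t$. As $t\downarrow0$, we have $2\calI=\ln\big(1+q(1+ab\rho t+O(t^2))\big)$, and so
\be
2\calI-c_0^1-c_1^1=\frac{\rho t^2}2\,(a^2b^2\rho-1)+O(t^3).
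\ee
This is positive for small $t$. Therefore $\calE^0_{\LR}\le\calE^1_{\LR}<2\ln2$.

\end{document}
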